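# Finite termination of the projected gradient method for controllability maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sato and Takeda proposed a projected gradient method for two controllability maximization problems with sparsity and box constraints. Using Kurdyka–Łojasiewicz theory, they proved that it converges globally to a stationary point at a locally linear rate. We give a short, self-contained proof of a stronger statement: for every initial point and every positive step size, the method reaches a stationary point after finitely many iterations and stays there. The proof uses concavity of the objective function and the pigeonhole principle. We also obtain the projections for both problems from one calculation.

## I. Introduction

How easily a network can be steered depends on where its inputs act. For the linear system

$$\dot x(\tau)=Ax(\tau)+Bu(\tau), \tag{1}$$

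with a given network matrix $A\in\mathbb R^{n\times n}$, this is a question about the choice of $B\in\mathbb R^{n\times m}$. Sato and Takeda [1] chose $B$ by maximizing the trace of the controllability Gramian over sparse matrices with bounded entries. Their main result [1, Theorem 2] states that a projected gradient method for this task converges globally to a stationary point with a locally linear rate.

The proof in [1] rests on two general results. Convergence follows from the theorem of Attouch, Bolte, and Svaiter [2] for functions with the Kurdyka–Łojasiewicz (KL) property. The rate follows from the work of Li and Pong [3], which combines a calculus of KL exponents with the Luo–Tseng error bound. The objective function is shown in [1] to be concave, but neither step uses this fact.

Concavity is known to make gradient projection a descent method for every step size. The authors in [4], [5] used this on nonconvex sets, and those in [6] used it on convex sets in a Hilbert space. For this method and a general concave objective, their conclusions concern objective values and accumulation points.

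Finite termination is also known in several related settings. For a linear objective on a polyhedron, gradient projection is the proximal point method, whose finite termination is classical [7]. Mangasarian [8] proved finite termination of successive linearization for concave minimization on a polyhedron, and finite-step results for $l^1$ objectives under orthogonality or sphere constraints appear in [9], [10]. Burke and Moré [11] studied finite identification of active constraints under a nondegeneracy assumption. However, the iterates in [1] are not confined to vertices, as those in [8] are, and nondegeneracy is not assumed.

We take the descent inequality from [4]–[6] and the classical idea of tracking active constraints, as in [11]. Our additional observation is that *an iterate whose active constraints recur infinitely often already attains the limiting objective value*. This leads to the following contributions.

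- We prove [1, Theorem 2] from first principles. No KL inequality, error bound, Lipschitz constant, or projection formula is needed.
- The same proof improves linear convergence to finite termination and removes the restriction on the step size.
- Independently of the convergence proof, we derive the two projection formulas [1, Theorems 3 and 4] together.

Section II recalls the problems. Section III proves the convergence theorem and then treats the projections. Section IV gives examples, and Section V concludes.

*Notation:* We write $\langle X,Y\rangle:=\operatorname{tr}(X^\top Y)$ and $\|X\|_F:=\langle X,X\rangle^{1/2}$. The number of nonzero entries of $X$ is $\|X\|_0$. Matrix inequalities are entrywise, and $\mathbf E$ is the $n\times m$ matrix of ones. For a nonempty closed set $S$, ${\rm P}_S(X)$ is the set of points of $S$ nearest to $X$. The function $\mathcal I_S$ equals $0$ on $S$ and $\infty$ elsewhere.

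## II. Problem settings

Fix $T>0$ and $s\in\{1,\dots,nm\}$. The controllability Gramian of (1) is $\mathcal C_T(B)=\int_0^Te^{A\tau}BB^\top e^{A^\top\tau}d\tau$, and the objective function is

$$h(B):=-\operatorname{tr}\mathcal C_T(B)=-\int_0^T\|e^{A\tau}B\|_F^2\,d\tau. \tag{2}$$

The following problems were posed in [1].

> **Problem 1:** Minimize $h(B)$ subject to $\|B\|_0\le s$ and $-\mathbf E\le B\le\mathbf E$.

> **Problem 2:** For $A$ with nonnegative off-diagonal entries, minimize $h(B)$ subject to $\|B\|_0\le s$ and $0\le B\le\mathbf E$.

We treat both at once. Let $S$ be the feasible set of either problem, which is compact, and let $F:=\mathcal I_S+h$. The sign condition on $A$ will not be used.

A point $B^*\in S$ is *stationary* if $0$ belongs to the limiting subdifferential of $F$ at $B^*$. We shall verify the condition

$$F(X)\ge F(B^*)-o(\|X-B^*\|_F)\qquad(X\to B^*). \tag{3}$$

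It says that $0$ is a regular subgradient, and regular subgradients are limiting subgradients by definition [3, Section 2].

A sequence $\{B_k\}$ converges to $B^*$ with a *locally linear rate* if there are $c\ge0$ and $\rho\in(0,1)$ such that $\|B_k-B^*\|_F\le c\rho^k$ for all sufficiently large $k$. Convergence is *global* if it holds from every initial point.

## III. Projected gradient method for Problems 1 and 2

By (2), $h$ is a nonpositive quadratic form. Expanding the square gives

$$h(X)=h(B)+\langle\nabla h(B),X-B\rangle+h(X-B), \tag{4}$$

where $\nabla h(B)=-2QB$ and $Q:=\int_0^Te^{A^\top\tau}e^{A\tau}d\tau$. Dropping the last term gives the concavity inequality

$$h(X)-h(B)\le\langle\nabla h(B),X-B\rangle. \tag{5}$$

The method of [1] is as follows.

> **Algorithm 1**
>
> 1. Choose $B_0\in\mathbb R^{n\times m}$ and $t>0$.
> 2. For $k=0,1,2,\dots$, choose any $B_{k+1}\in{\rm P}_S\big(B_k-\tfrac1t\nabla h(B_k)\big)$.

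In [1], it is further required that $B_0\ne0$ and that $t$ exceed a Lipschitz constant of $\nabla h$. We need neither requirement.

### A. Convergence

**Theorem 1.** *For any sequence $\{B_k\}$ generated by Algorithm 1 for Problem 1 or Problem 2, there are an index $K$ and a stationary point $B^*$ of $F$ such that $B_k=B^*$ for all $k\ge K$. In particular, Algorithm 1 converges globally to a stationary point with a locally linear rate.*

*Proof.* Put $G_k:=\nabla h(B_k)$ and $D_k:=B_{k+1}-B_k$. Expanding the squared distance in the projection shows that $B_{k+1}$ minimizes

$$q_k(X):=\langle G_k,X-B_k\rangle+\tfrac t2\|X-B_k\|_F^2$$

over $S$.

First, we show descent. For $k\ge1$ we have $B_k\in S$, so $q_k(B_{k+1})\le q_k(B_k)=0$. Together with (5), this gives

$$h(B_{k+1})-h(B_k)\le\langle G_k,D_k\rangle\le-\tfrac t2\|D_k\|_F^2. \tag{6}$$

Because $h$ is bounded on $S$, the values $h(B_k)$, $k\ge1$, decrease to a finite limit $h^*$, and $D_k\to0$.

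Next, we show that $h^*$ is attained. An entry of $B_{k+1}$ outside $\{-1,0,1\}$ can be moved slightly in either direction without leaving $S$. The corresponding partial derivative of $q_k$ therefore vanishes. That is,

$$(B_{k+1})_{ij}\notin\{-1,0,1\}\quad\Longrightarrow\quad(G_k+tD_k)_{ij}=0. \tag{7}$$

Define the *pattern* of a matrix by replacing each entry outside $\{-1,0,1\}$ with a star. There are finitely many patterns, so there is $K\ge1$ such that $B_{k+1}$ has the same pattern as $B_K$ for infinitely many $k\ge1$. For these $k$, the matrix $G_k+tD_k$ vanishes at the starred positions, and $B_K-B_{k+1}$ vanishes at all other positions. The two matrices are thus orthogonal, and (5) and (6) give

$$
\begin{aligned}
h(B_K)-h(B_k)&\le\langle G_k,D_k\rangle+\langle G_k,B_K-B_{k+1}\rangle\\
&\le-t\langle D_k,B_K-B_{k+1}\rangle.
\end{aligned}
$$

Let $k\to\infty$ along these indices. Since $D_k\to0$ and $S$ is bounded, we obtain $h(B_K)\le h^*$. Hence $h(B_k)=h^*$ for all $k\ge K$, and (6) forces $B_k=B_K=:B^*$ for all $k\ge K$.

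Finally, we check stationarity and the rate. For $X\in S$ we have $q_K(X)\ge q_K(B_{K+1})=0$, so (4) gives

$$h(X)-h(B^*)\ge-\tfrac t2\|X-B^*\|_F^2+h(X-B^*).$$

The right-hand side is quadratic in $X-B^*$, and $F=\infty$ outside $S$. Thus (3) holds. Moreover, for every $\rho\in(0,1)$, the bound $\|B_k-B^*\|_F\le c\rho^k$ holds for all $k$ with $c:=\max_{0\le j\le K}\rho^{-j}\|B_j-B^*\|_F$. $\square$

The proof of [1, Theorem 2] is now complete. One may also ask for a local rate on a neighborhood of $B^*$ that is the same for all sequences converging to $B^*$. On such a neighborhood, one step suffices.

**Corollary 1.** *Fix the problem and $t$, and let $B^*$ be a limit of Algorithm 1. There is $\varepsilon>0$ such that, for every sequence generated by Algorithm 1 with limit $B^*$ and every $k\ge1$,*

$$\|B_k-B^*\|_F<\varepsilon\quad\Longrightarrow\quad B_{k+1}=B^*.$$

*Proof.* Let $J$ be the set of positions where $\nabla h(B^*)$ is nonzero. Since $h(B_{k+1})\ge h(B^*)$, (6) gives $\frac t2\|D_k\|_F^2\le h(B_k)-h(B^*)$. By continuity of $h$ and $\nabla h$, we can therefore choose $\varepsilon$, independently of the sequence, so that $\|B_k-B^*\|_F<\varepsilon$ implies

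$$\|B_{k+1}-B^*\|_F<1,\qquad(G_k+tD_k)_{ij}\ne0\quad\text{for all }(i,j)\in J.$$

By (7) at the indices $k$ and $K$, the entries of $B_{k+1}$ and $B^*$ on $J$ are integers, and hence they agree. Thus $\langle\nabla h(B^*),B_{k+1}-B^*\rangle=0$, and (4) yields

$$h(B_{k+1}-B^*)=h(B_{k+1})-h(B^*)\ge0.$$

By (2), $h$ is negative except at $0$, so $B_{k+1}=B^*$. $\square$

**Remark 1.** The last part of the proof of Theorem 1 shows that $B_k$ is stationary whenever $B_{k+1}=B_k$. In exact arithmetic, this is a stopping test that is always met eventually.

### B. Projections

Let $Z_s:=\{X:\|X\|_0\le s\}$ and $W:=\{X:-\mathbf E\le X\le\mathbf E\}$. Write ${\rm P}_{\ge0}(B):=\max(B,0)$ and ${\rm P}_{\le1}(B):=\min(B,\mathbf E)$, taken entrywise. We recover the formulas of [1] by optimizing first on a fixed support and then over supports. This approach is standard; see Beck and Hallak [12] for general symmetric sets.

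**Theorem 2** ([1, Theorems 3 and 4]). *As set-valued maps, ${\rm P}_S={\rm P}_W\circ{\rm P}_{Z_s}$ for Problem 1, and ${\rm P}_S={\rm P}_{\le1}\circ{\rm P}_{Z_s}\circ{\rm P}_{\ge0}$ for Problem 2.*

*Proof.* Given $B$, put $w_{ij}:=|B_{ij}|$ for Problem 1 and $w_{ij}:=\max(B_{ij},0)$ for Problem 2. Let $\Gamma$ be a set of $s$ positions. Among the matrices in $S$ that vanish outside $\Gamma$, there is a unique one nearest to $B$. This matrix $X^\Gamma$ is obtained by clipping the entries of $B$ on $\Gamma$ to $[-1,1]$ or $[0,1]$, respectively. It satisfies

$$\|X^\Gamma-B\|_F^2=\|B\|_F^2-\sum_{(i,j)\in\Gamma}g(w_{ij}),\qquad g(r):=\begin{cases}r^2&(0\le r\le1),\\2r-1&(r>1).\end{cases}$$

Every matrix in $S$ vanishes outside some such $\Gamma$, and $g$ is strictly increasing. Hence ${\rm P}_S(B)$ consists exactly of those $X^\Gamma$ for which $\Gamma$ indexes $s$ largest values of $w_{ij}$, with ties resolved in any way.

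The same calculation without clipping, with $g(r)=r^2$, shows that ${\rm P}_{Z_s}$ keeps $s$ entries of largest absolute value and sets the others to zero. The stated compositions therefore produce exactly these matrices $X^\Gamma$. $\square$

## IV. Examples

Three exactly solvable cases show the limits of Theorem 1.

1. *The index $K$ cannot be bounded independently of $B_0$.* Let $n=m=s=1$, $A=0$, and $0<B_0<1$. Then $h(B)=-TB^2$ and $B_k=\min\{1,(1+2T/t)^kB_0\}$. The limit is $1$, and the number of steps needed to reach it tends to infinity as $B_0\to0$. For the same reason, no single pair $(c,\rho)$ gives a linear bound for all $k$ and all initial points.

2. *The limit need not be a vertex or a local minimizer.* Consider Problem 1 with $n=s=2$ and $m=1$. Since $\lambda\mapsto\int_0^Te^{2\lambda\tau}d\tau$ maps $\mathbb R$ onto $(0,\infty)$, there is a symmetric $A$ for which
$$Q=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$
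For $B_0=(1,\tfrac12)^\top$ we have $\nabla h(B_0)=(-3,0)^\top$, so $B_k=B_0$ for all $k$. However, any change in the second entry alone decreases $h$.

3. *Concavity cannot be dropped.* If $h$ is replaced with $B^2$ on $[-1,1]$, then $t>2$ and $B_0=1$ give $B_k=(1-2/t)^k$. This sequence converges linearly but never reaches its limit.

## V. Conclusion

We proved the convergence theorem of Sato and Takeda from concavity and the finiteness of the set of patterns. The proof shows that their method terminates at a stationary point for every positive step size and every way of breaking ties in the projection. It does not give an explicit bound on the number of iterations, and any such bound must depend on the initial point.
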